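\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Preserving Reviewer Anonymity under Leaked Assignments\\ via Spare Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized reviewer assignment protects anonymity by capping the probability of each reviewer-paper pair. We ask whether the cap can survive a leak of any other part of the assignment, up to and including every other review. With no spare reviewer capacity it cannot. We show that it can, up to a factor that does not depend on the size of the conference. Let $F$ be a fractional assignment with reviewer load $k$ and fractional entries at most $q$, and allow a hard load of $K$. Put $\eps=1-k/K-O(\sqrt{\log K/K})-2q$, where the last term is unnecessary if each paper has one reviewer. Whenever $\eps>0$, there is a lottery with marginals exactly $F$ under which reviewer $r$ has probability at most $F_{rp}/\eps$ of reviewing paper $p$, conditioned on any set of other assigned pairs. The leading term $1-k/K$ is optimal. If the marginals need not be exact, we come within a factor $2+o(1)$ of the optimum for one reviewer per paper as soon as $K-k$ grows faster than $K^{1/3}$. The proofs count dimensions in a product of Reed--Solomon codes. They establish existence and do not give a polynomial-time sampler.
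\end{abstract}

\section{Introduction}

Reviewers can be candid because authors do not know who they are. This makes it risky for a conference to publish its similarity scores and assignment code. Jecmen, Zhang, Liu, Shah, Conitzer and Fang~\cite{jecmen} proposed drawing the assignment from a lottery in which every reviewer-paper pair has limited probability. An author who knows only the lottery then has no strong suspect.

However, authors often know more. They serve as reviewers themselves, they see the names of their co-reviewers, and they talk to colleagues. A data breach may expose most of the assignment at once. In this work, we ask whether the remaining reviews can stay anonymous \emph{no matter which other reviews are exposed}. Three natural approaches fail.

\paragraph{(1) Preserving the loads.} The sampler of~\cite{jecmen} preserves every integral reviewer load. If all loads are integral and all reviews but one are exposed, the last one belongs to the reviewer who is a review short.

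\paragraph{(2) Assigning papers independently.} Now other papers reveal nothing. But if the positive probabilities equal $q$, a reviewer with expected load $k$ may receive $k/q$ papers. A hard load of $K$ thus yields only the cap $k/K$, however many qualified reviewers each paper has.

\paragraph{(3) Rejecting overloaded outcomes.} Suppose each paper needs one reviewer, and paper $p$ has $D>K$ equally likely candidates. Let each candidate also have probability $1/D$ on $K$ further papers, whose other candidates appear nowhere else. All expected loads are at most one. Nevertheless, the further papers can fill all but one of the candidates of $p$, and exposing them identifies its reviewer. So any lottery that permits every feasible assignment fails. We could also forbid these bad outcomes, but that removes alternatives from other papers and creates new bad outcomes. In a general conference, it is not clear that anything survives this cascade.

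\medskip
We show that enough survives. Our contributions are the following.
\begin{itemize}
\item \textbf{Conceptual:} We define leak-proof randomized assignments, which obey their probability caps after conditioning on any set of other assigned pairs (Section~\ref{sec:problem}).
\item \textbf{Theoretical:} Let $F$ be a fractional assignment with load $k$ and fractional entries at most $q$. When $K-k\gg\sqrt{K\log K}$ and $q\ll 1-k/K$, we show that $F$ has an exact implementation with load $K$ in which no leak raises a probability by more than a factor $(1+o(1))K/(K-k)$ (Section~\ref{sec:main}). This factor is optimal. Without exact marginals, less spare capacity suffices: for example, with one reviewer per paper and $k=1$, load $3$ gives a factor of $7$ on every instance (Section~\ref{sec:capacity}).
\item \textbf{Technical:} We control the cascade by taking the permitted assignments to be supports of codewords. The same idea applies to general constraint satisfaction problems (Appendix~\ref{app:csp}). All of our positive results are existence results.
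\end{itemize}

\section{Related Literature}

The framework of probability-limited assignments is due to~\cite{jecmen}. The paper~\cite{xu} spreads the marginal probabilities further, with anonymity as one motivation, and~\cite{cui} develops robust assignment at a larger scale. The anonymity measures of~\cite{jecmen,xu} depend only on the marginals, whereas ours depends on the joint distribution. The paper~\cite{ding} protects reviewers by post-processing released review data, which is a different problem.

Every fractional assignment can be implemented by a lottery~\cite{budish}, and much work seeks implementations that resemble independent sampling. Dependent rounding gives negative correlation among the edges at a vertex~\cite{gandhi}. With slack in the constraints, one can obtain concentration for all linear functions~\cite{bansal} and approximate independence in hard-core distributions on matchings~\cite{kahn}. Distributions arising from the local lemma inflate the probabilities of local events only mildly~\cite{hss}. These guarantees do not cover conditioning on the entire remaining assignment. We know of no earlier result in which the load is bounded in terms of $k$ and the worst-case conditional probability tends to zero with the entries of $F$.

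Our proofs borrow several ideas. Replacing probability by dimension is the idea of the quantum Lov\'asz local lemma~\cite{aks}, and our inductions follow the counting method of~\cite{rosenfeld,ww}. Sets in which every point has many neighbors in each coordinate direction are called pseudo-cubes in learning theory. Their connection to low-degree polynomials is used for extremal bounds in line percolation~\cite{line} and for a multiclass Sauer lemma~\cite{sauer}. The weights in Lemma~\ref{lem:weights} are the lexicographically optimal base of a matroid~\cite{fujishige}, which corresponds to the canonical filtration of a linear code~\cite{hn}. Splitting a vertex into unit slots follows~\cite{st}. To our knowledge, these tools have not been combined before to construct lotteries.

\section{Background and Problem Statements}\label{sec:problem}

We have a set $\R$ of reviewers, a set $\Pa$ of papers, a paper load $\ell$ and a reviewer load $k$. A \emph{fractional assignment} is a matrix $F\in[0,1]^{\R\times\Pa}$ with $\sum_rF_{rp}=\ell$ for every paper and $\sum_pF_{rp}\le k$ for every reviewer. We take its entries to be rational. If $\ell\ge2$, let $q(F)$ be the largest entry of $F$ that is less than $1$, or $0$ if there is none. If $\ell=1$, let $q(F)=0$.

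For a positive integer $K$, a \emph{$K$-assignment} is a set $M\subseteq\R\times\Pa$ in which every paper appears exactly $\ell$ times and every reviewer at most $K$ times. A randomized $K$-assignment \emph{implements} $F$ if $\PP[(r,p)\in M]=F_{rp}$ for all $r,p$. Given similarities $S$ and caps $Q$, the Pairwise-Constrained Problem of~\cite{jecmen} maximizes $\E\sum_{(r,p)\in M}S_{rp}$ over randomized $k$-assignments with marginals at most $Q$. It is equivalent to a linear program over fractional assignments $F\le Q$.

\begin{defn}[Leak-Constrained Problem]
A randomized $K$-assignment is \emph{$Q$-leak-proof} if
\begin{equation}\label{eq:leak}
\PP\big[A\cup\{(r,p)\}\subseteq M\big]\le Q_{rp}\,\PP[A\subseteq M]
\end{equation}
for every pair $(r,p)$ and every set of pairs $A$ not containing $(r,p)$. The Leak-Constrained Problem asks for a $Q$-leak-proof randomized $K$-assignment of maximum expected similarity.
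\end{defn}

The case $A=\emptyset$ is the original cap. The set $A$ may include co-reviewers of $p$. The definition also covers arbitrary information about the other papers, such as who did \emph{not} review them, because any such event is a disjoint union of events $\{A\subseteq M\}$. Since \eqref{eq:leak} is linear in the distribution, mixtures of $Q$-leak-proof lotteries are $Q$-leak-proof.

\section{Leak-Proof Assignment with Exact Marginals}\label{sec:main}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $F$ be a fractional assignment with reviewer load $k$, let $s=\lceil\sqrt{6K\ln K}\,\rceil$, and suppose that
\[
\eps=1-\frac{k+2s+6}{K}-2q(F)>0 .
\]
Then there is a randomized $K$-assignment that implements $F$ and is $(F/\eps)$-leak-proof.
\end{thm}

Applying the theorem to an optimal vertex of the linear program shows that no similarity is lost.

\begin{cor}
Suppose that the Pairwise-Constrained Problem with load $k$ and constant rational cap $q_0$ is feasible, and that $\eps=1-(k+2s+6)/K-2q_0>0$. Then the Leak-Constrained Problem with load $K$ and constant cap $q_0/\eps$ has at least the same optimal value.
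\end{cor}

The proof of Theorem~\ref{thm:main} has four parts. We reduce to one reviewer per paper, construct families of assignments in which every review has many alternatives, weight these families to obtain nearly correct marginals, and finally correct the marginals.

\subsection{Splitting Papers into Slots}

A \emph{slot matrix} on a finite set $J$ is a rational matrix $x\in[0,1]^{\R\times J}$ with $\sum_rx_{rj}=1$ for each slot $j$. Its load at $r$ is $x(r)=\sum_jx_{rj}$. A random map $\sigma:J\to\R$ \emph{fits} a capacity vector $c\in\Z^\R$ if it always sends at most $c_r$ slots to each $r$. It is \emph{$y$-capped} if almost surely
\[
\PP[\sigma_j=r\mid\sigma_{-j}]\le y_{rj}\qquad\text{for all }r,j,
\]
where $\sigma_{-j}$ denotes all coordinates other than $j$.

\begin{lemma}\label{lem:slots}
Suppose $\kappa=1-2q(F)>0$ and $\eps'>0$. If every slot matrix $x$ with loads at most $k/\kappa$ has an $(x/\eps')$-capped map with loads at most $K$, then there is an $(F/(\kappa\eps'))$-leak-proof randomized $K$-assignment. If each of these maps has marginals $x$, the assignment can be chosen to implement $F$.
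\end{lemma}

The proof is in Appendix~\ref{app:slots}.

\subsection{Finding the Support}\label{sec:support}

Fix a slot matrix $x$ and $\eps\in(0,1)$. Choose $N$ so that all $N_{rj}=Nx_{rj}$ are integers. Give each slot $j$ a copy of $\Z_N$, whose elements we call \emph{tickets}, and let reviewer $r$ own $N_{rj}$ of them. For $U\subseteq J$, a point of $\Z_N^U$ selects one ticket for each slot in $U$. Its \emph{load} at $r$ is the number of selected tickets owned by $r$. A \emph{line} in direction $j$ consists of $N$ points that differ only in coordinate $j$.

Set $m=\lceil\eps N\rceil-1$, so that $m<\eps N\le m+1$. With $\zeta=e^{2\pi i/N}$, consider the Reed--Solomon code
\[
\C=\Big\{f:\Z_N\to\mathbb C\ :\ \sum_{\omega}\zeta^{a\omega}f(\omega)=0\text{ for }0\le a<m\Big\}.
\]
It has dimension $N-m$ and is invariant under cyclic shifts. Any $m$ columns of its check matrix form a nonsingular Vandermonde matrix, so every nonzero word has at least $m+1$ nonzero entries.

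Let $V(U,c)$ be the space of functions $T:\Z_N^U\to\mathbb C$ such that
\begin{itemize}
\item $T$ vanishes at every point whose load at some $r$ exceeds $c_r$, and
\item the restriction of $T$ to every line belongs to $\C$.
\end{itemize}
Write $W(U,c)=\dim V(U,c)$. Thus $W(\emptyset,c)=1$ for $c\ge0$, and $W(U,c)=0$ if $c$ has a negative entry. The \emph{support} of a subspace is the set of points at which some member is nonzero.

\begin{lemma}\label{lem:support}
Draw a point of $\Z_N^J$ from a distribution that is a nonnegative combination of indicators of supports of subspaces of $V(J,c)$. Let $\sigma_j$ be the owner of its $j$th ticket. Then $\sigma$ fits $c$ and is $(x/\eps)$-capped.
\end{lemma}
\begin{proof}
Every point of such a support obeys the capacities. A line that meets the support carries a nonzero word of $\C$, so it meets the support in at least $m+1\ge\eps N$ points. Hence no point holds more than a fraction $1/(\eps N)$ of the mass of any line through it. Sum over the $N_{rj}$ tickets of $r$, and then average over the other tickets given their owners.
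\end{proof}

We therefore need $V(J,c)\ne0$. The next lemma bounds the change in dimension from adding a slot and from lowering a capacity. Fix a reviewer $r$ and all capacities other than $c_r$. Let $V_t(U)$ be the space with $c_r=t$, and put $g_t(U)=\dim V_t(U)-\dim V_{t-1}(U)\ge0$. We write $e_r$ for the $r$th unit vector.

\begin{lemma}\label{lem:dim}
For $j\in U\subseteq J$,
\begin{equation}\label{eq:add}
W(U,c)\ge\sum_rN_{rj}\,W(U-j,c-e_r)-m\,W(U-j,c).
\end{equation}
For $U\subseteq J$, a fixed reviewer $r$, and $t\ge1$,
\begin{equation}\label{eq:lower}
t\,g_t(U)\le\sum_{j\in U}N_{rj}\,g_{t-1}(U-j).
\end{equation}
\end{lemma}
\begin{proof}
Write $T_\omega$ for the slice of $T$ in which slot $j$ has ticket $\omega$. If we drop the conditions on lines in direction $j$, the slices can be chosen independently, with $T_\omega\in V(U-j,c-e_r)$ when $r$ owns $\omega$. The resulting dimension is the sum in \eqref{eq:add}. The dropped conditions say that the $m$ linear maps $T\mapsto\sum_\omega\zeta^{a\omega}T_\omega$ vanish. Each takes values in $V(U-j,c)$, which proves \eqref{eq:add}.

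For \eqref{eq:lower}, let $X$ be the set of points with load exactly $t$ at $r$. Restriction to $X$ has kernel $V_{t-1}(U)$ on $V_t(U)$, so it has rank $g_t(U)$. Choose $I\subseteq X$ of size $g_t(U)$ whose evaluation functionals are linearly independent on $V_t(U)$. If $r$ owns ticket $\omega$ of slot $j$, then $T_\omega\in V_{t-1}(U-j)$ for all $T\in V_t(U)$. The points of $I$ that use this ticket evaluate $T_\omega$ at points of load $t-1$, so there are at most $g_{t-1}(U-j)$ of them. Each point of $I$ uses exactly $t$ tickets of $r$, and double counting gives \eqref{eq:lower}.
\end{proof}

\subsection{Approximating the Probabilities}

The uniform distribution on a support may have marginals far from $x$. We instead use the following weights, whose properties are proved in Appendix~\ref{app:weights}.

\begin{lemma}\label{lem:weights}
Let $X$ be finite. To each subspace $V\subseteq\mathbb C^X$ one can attach a function $\nu_V:X\to[0,1]$ such that:
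\begin{enumerate}
\item[(i)] $\nu_V$ is a nonnegative combination of indicators of supports of subspaces of $V$;
\item[(ii)] the total mass of $\nu_V$ is $\dim V$;
\item[(iii)] if $V\subseteq V'$, then $\nu_V\le\nu_{V'}$ pointwise;
\item[(iv)] every permutation of $X$ that preserves $V$ preserves $\nu_V$.
\end{enumerate}
\end{lemma}

We write $(c)_s=c(c-1)\cdots(c-s+1)$.

\begin{lemma}\label{lem:approx}
Let $x$ be a slot matrix, and let $\eps,\delta,\beta>0$ sum to $1$. Suppose that integers $c_r\ge s\ge1$ satisfy $(x(r)/\beta)^s\le\delta\,(c_r)_s$ for every $r$. Then there is an $(x/\eps)$-capped map that fits $c$ and has $\PP[\sigma_j=r]\le(1+\delta/\beta)x_{rj}$ for all $r,j$.
\end{lemma}
\begin{proof}
Put $B=(1-\delta)N-m\ge\beta N$ and $W(U)=W(U,c)$. We show by induction on $|U|$ that
\begin{equation}\label{eq:growth}
W(U)\ge B\,W(U-j)\qquad\text{for all }j\in U.
\end{equation}
Let $U'=U-j$ and fix $r$. Applying \eqref{eq:lower} $s$ times gives
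\[
(c_r)_s\,g_{c_r}(U')\le\sum_{\substack{j_1,\dots,j_s\in U'\\ \text{distinct}}}N_{rj_1}\cdots N_{rj_s}\;g_{c_r-s}(U'\setminus\{j_1,\dots,j_s\}).
\]
The last factor is at most $W(U'\setminus\{j_1,\dots,j_s\})$, which is at most $B^{-s}W(U')$ by induction. So the right side is at most $(x(r)/\beta)^sW(U')$, and $g_{c_r}(U')\le\delta W(U')$. Equivalently, $W(U',c-e_r)\ge(1-\delta)W(U')$. Substituting this into \eqref{eq:add} proves \eqref{eq:growth}.

In particular, $V=V(J,c)$ is nonzero. Draw a point from $\nu_V/W(J)$. By Lemma~\ref{lem:support}, the resulting map fits $c$ and is $(x/\eps)$-capped.

To bound the marginals, fix $j$. The space $V$ lies in $V'=\C\otimes V(J-j,c)$, in which slot $j$ does not count toward any load. Shifting the tickets of $j$ cyclically preserves $V'$. Hence $\nu_{V'}$ gives each ticket of $j$ the same mass, namely $(N-m)W(J-j)/N$. Since $\nu_V\le\nu_{V'}$, each ticket has probability at most
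\[
\frac{(N-m)W(J-j)}{N\,W(J)}\le\frac{B+\delta N}{NB}\le\frac{1+\delta/\beta}{N}.\qedhere
\]
\end{proof}

\subsection{Implementing the Probabilities Exactly}

Lemma~\ref{lem:approx} may still neglect a small set of valuable reviewers entirely. We handle those reviewers with a second lottery that occasionally overrides the first.

\begin{lemma}\label{lem:exact}
Let $x$ be a slot matrix with loads at most a real number $k>0$. Let $s=\lceil\sqrt{6K\ln K}\,\rceil$, and suppose $\eps=1-(k+2s+6)/K>0$. Then there is an $(x/\eps)$-capped map with marginals $x$ and loads at most $K$.
\end{lemma}
\begin{proof}
The marginal matrices of $(x/\eps)$-capped maps with loads at most $K$ form a compact convex set. By separation, it suffices to find, for each $Y\in\mathbb R^{\R\times J}$, a member $G$ of this set with $\langle Y,G\rangle\ge\langle Y,x\rangle$. The hypothesis implies $K\ge9$. Put
\[
\eta=1/K,\qquad\delta=\eta^3,\qquad b=1-\eps-4\eta=(k+2s+2)/K .
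\]

\emph{Splitting the matrix and the capacity.} Write $x=x^++x^-$, where in each slot $x^+$ takes the first $\eta$ units of mass in decreasing order of $Y$. Subtracting a constant from each column of $Y$ does not affect the comparison. We may therefore assume $Y\ge0$ wherever $x^+>0$, and $Y\le0$ wherever $x^->0$.

Set $c_r^\pm=\lceil x^\pm(r)/b\rceil+s$. With $z=2s+2$ we have $k+z\le K$, so $K-k/b=Kz/(k+z)\ge z$. Hence $c_r^++c_r^-\le k/b+z\le K$. Moreover, for $y=x^\pm(r)/b$ we have $y+s\le K$, and so
\begin{equation}\label{eq:tail}
\frac{y^s}{(c_r^\pm)_s}\le\prod_{a=1}^s\frac{y}{y+a}\le\prod_{a=1}^se^{-a/K}\le e^{-s^2/(2K)}\le\delta .
\end{equation}

\emph{The default lottery.} Apply Lemma~\ref{lem:approx} to $x^-/(1-\eta)$ and $c^-$, with parameters $\eps/(1-\eta)$, $\delta$ and $\beta=1-\delta-\eps/(1-\eta)$. Its hypothesis follows from \eqref{eq:tail}, because $(1-\eta)\beta\ge1-\eta-\delta-\eps\ge b$. Also $\beta\ge b\ge\eta$. We obtain an $(x^-/\eps)$-capped map $\rho$ that fits $c^-$ and satisfies
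\begin{equation}\label{eq:default}
\PP[\rho_j=r]\le\frac{1+\eta^2}{1-\eta}\,x^-_{rj}.
\end{equation}

\emph{The overriding lottery.} Let $\lambda=(1+4\eta)x^+$. Independently of $\rho$, draw $\tau:J\to\R\cup\{\bot\}$ among the maps that fit $c^+$, with probability proportional to $\prod_{j:\tau_j\ne\bot}\lambda_{\tau_jj}$. The value $\bot$ has unlimited capacity, and $\sum_r\lambda_{rj}\le2\eta$. So, given $\tau_{-j}$, the probability of $\tau_j=r$ is zero if the other slots fill $r$, and otherwise lies between $\lambda_{rj}/(1+2\eta)$ and $\lambda_{rj}$.

Let $L_r$ be the load of $\tau$ at $r$. The upper bound and the chain rule give $\E(L_r)_s\le(\sum_j\lambda_{rj})^s\le(x^+(r)/b)^s$, using $b\le1-4\eta$. By \eqref{eq:tail}, $\PP[L_r=c_r^+]\le\delta$. Since $\eta\le1/9$, it follows that
\begin{equation}\label{eq:override}
\PP[\tau_j=r]\ge\frac{(1-\eta^3)(1+4\eta)}{1+2\eta}\,x^+_{rj}\ge(1+\eta)x^+_{rj},
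\qquad\PP[\tau_j=\bot]\le1-\eta-\eta^2 .
\end{equation}

\emph{Combining the two.} Let $\sigma_j=\tau_j$ if $\tau_j\ne\bot$, and $\sigma_j=\rho_j$ otherwise. The loads are at most $K$. Given $(\tau_{-j},\rho_{-j})$, which determines $\sigma_{-j}$, the probability of $\sigma_j=r$ is at most $\lambda_{rj}+x^-_{rj}/\eps$. This is at most $x_{rj}/\eps$ because $\eps\le1-4\eta$. Thus $\sigma$ is $(x/\eps)$-capped.

Its marginal matrix is $G=G^++G^-$, where $G^+_{rj}=\PP[\tau_j=r]$ and $G^-_{rj}=\PP[\tau_j=\bot]\,\PP[\rho_j=r]$. By \eqref{eq:override}, $G^+\ge x^+$, and $G^+$ vanishes wherever $x^+$ does. By \eqref{eq:default}, \eqref{eq:override} and $(1-\eta-\eta^2)(1+\eta^2)\le1-\eta$, we have $0\le G^-\le x^-$. The signs of $Y$ now give $\langle Y,G^\pm\rangle\ge\langle Y,x^\pm\rangle$, as required.
\end{proof}

To finish the proof of Theorem~\ref{thm:main}, let $\kappa=1-2q(F)$ and $\eps'=1-(k/\kappa+2s+6)/K$. Then $\kappa\eps'\ge\kappa-(k+2s+6)/K=\eps>0$. Apply Lemma~\ref{lem:exact} with load $k/\kappa$, and then Lemma~\ref{lem:slots}.

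\section{Leak-Proof Assignment with Little Spare Capacity}\label{sec:capacity}

We now examine the dependence on $K$. We first show that the term $1-k/K$ cannot be improved. We then treat loads that are too small for Theorem~\ref{thm:main}, whose constants require $K>100$.

\subsection{Necessity of Spare Capacity}

\begin{thm}\label{thm:lower}
Let $\ell\ge1$, $K\ge k\ge1$ and $D\ge2$ be integers. There is a fractional assignment $F$ with loads $\ell,k$ and entries in $\{0,1/D,1\}$ such that any $(F/\eps)$-leak-proof randomized $K$-assignment implementing $F$ has
\[
\eps\le1-\frac kK+\frac1D .
\]
For $\ell=1$, the bound holds even if the assignment does not implement $F$.
\end{thm}
\begin{proof}
Take $kD$ papers and $D$ common reviewers, numbered $1,\dots,D$, with entry $1/D$ on every paper. Give each paper $\ell-1$ private reviewers with entry $1$. Under either hypothesis, every assignment in the support gives each paper its private reviewers and exactly one common reviewer.

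Choose $M$ in the support to minimize the sum, over papers, of the number of the common reviewer. Let $(r,p)\in M$ use the highest-numbered common reviewer that appears. Then $Kr\ge kD$. Expose $A=M\setminus\{(r,p)\}$. By minimality, every assignment in the support that contains $A$ completes it with one of the reviewers $r,\dots,D$. Their conditional probabilities sum to one, so $1\le(D-r+1)/(\eps D)$.
\end{proof}

Thus, over matrices whose fractional entries are at most $1/D$, Theorem~\ref{thm:main} gives the best possible $\eps$ up to an additive error of $O(\sqrt{\log K/K}+1/D)$.

\subsection{Dropping the Exact Marginals}

Define the Hermite polynomials by $H_0=1$, $H_1(z)=z$ and $H_{t+1}(z)=zH_t(z)-tH_{t-1}(z)$. Their roots are real and strictly interlace. Let $h_K$ be the largest root of $H_{K+1}$.

\begin{thm}\label{thm:hermite}
Let $F$ be a fractional assignment with reviewer load $k$. If
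\[
\eps=1-\frac{2\sqrt k}{h_K}-2q(F)>0,
\]
then there is an $(F/\eps)$-leak-proof randomized $K$-assignment. Moreover, $h_K^2/4\ge K-5K^{1/3}$.
\end{thm}

Here the marginals are only guaranteed to be at most $F/\eps$. For $\ell=k=1$ and $K=3$, we have $h_3^2=3+\sqrt6$ and $\eps>1/7$. In general, if $K-k>5K^{1/3}$, then $1-\sqrt u\ge(1-u)/2$ gives
\[
\eps\ge\frac{K-k-5K^{1/3}}{2K}-2q(F).
\]
For $\ell=1$ and $K-k\gg K^{1/3}$, this is within a factor $2+o(1)$ of the limit $1-k/K$ imposed by Theorem~\ref{thm:lower}.

\begin{proof}
First consider a slot matrix with loads at most a real number $k>0$. Put $h=h_K$ and $\beta=\sqrt k/h$, and assume $\eps'=1-2\beta>0$. We use the spaces of Section~\ref{sec:support} with parameter $\eps'$ and with \emph{random} capacities.

Let $w_t=h^{-t}H_t(h)$. Then $w_0=w_1=1$, $w_t>0$ for $t\le K$, $w_{K+1}=0$, and
\[
w_t-w_{t+1}=t\,w_{t-1}/h^2\qquad(1\le t\le K).
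\]
The sequence is nonincreasing, so we may draw independent $c_r\in\{0,\dots,K\}$ with $\PP[c_r\ge t]=w_t$. Let $\overline W(U)=\E W(U,c)$. We show by induction on $|U|$ that $\overline W(U)\ge\beta N\,\overline W(U-j)$ for $j\in U$.

Let $U'=U-j$, fix $r$, and let $\bar g_t$ be the mean of $g_t$ over the other capacities. Then $\overline W=\sum_tw_t\bar g_t$ and $\E W(\cdot,c-e_r)=\sum_tw_{t+1}\bar g_t$, with both sums over $0\le t\le K$. By \eqref{eq:lower} and the induction hypothesis,
\begin{align*}
\overline W(U')-\E W(U',c-e_r)&=\frac1{h^2}\sum_{t=1}^Kw_{t-1}\,t\,\bar g_t(U')
\le\frac1{h^2}\sum_{i\in U'}N_{ri}\,\overline W(U'-i)\\
&\le\frac{k}{h^2\beta}\,\overline W(U')=\beta\,\overline W(U').
\end{align*}
Taking expectations in \eqref{eq:add} gives $\overline W(U)\ge((1-\beta)N-m)\overline W(U')\ge\beta N\,\overline W(U')$, completing the induction.

Hence $V(J,c)\ne0$ for some $c$ with entries at most $K$. By Lemma~\ref{lem:support}, the uniform distribution on its support gives an $(x/\eps')$-capped map. Now replace $k$ by $k/\kappa$, where $\kappa=1-2q(F)$, and apply Lemma~\ref{lem:slots}. Since $\kappa(1-2\sqrt{k/\kappa}/h)\ge\eps$, this proves the first claim.

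For the second, we may assume $K>5K^{1/3}$, so that $L=\lceil3K^{1/3}\rceil\le K$. By the recurrence, $h$ is the top eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt K$. The submatrix on its last $L+1$ rows and columns dominates, entrywise, $\sqrt{K-L+1}$ times the adjacency matrix of a path. Therefore
\[
\frac{h^2}4\ge(K-L+1)\cos^2\frac{\pi}{L+2}\ge K-(L-1)-\frac{\pi^2K}{L^2}\ge K-5K^{1/3}.\qedhere
\]
\end{proof}

\section{Discussion}

A hard limit on reviewer loads forces the assignments of different papers to depend on one another. We have shown that this dependence need reveal little about any single review, even to someone who knows all the others. For small fractional entries and $K-k\gg\sqrt{K\log K}$, the unavoidable loss is asymptotically the factor $K/(K-k)$, and it can be attained without changing the marginals.

Several problems remain open. The most important for practice is efficient sampling. Our lotteries can be found by a linear program with one variable per assignment, but we do not know how to draw from one in polynomial time. Second, we do not know whether a single spare review, $K=k+1$, permits a factor that depends only on $k$, even for $\ell=1$. Finally, it would be useful to obtain exact marginals at the small loads covered by Theorem~\ref{thm:hermite}.

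\appendix
\bigskip
\noindent{\LARGE\bf Appendices}

\section{General Constraint Satisfaction Problems}\label{app:csp}

The use of codes does not depend on the constraints being capacities. Consider variables $J$ with values in $\Z_N$, and a family of forbidden partial assignments $\pi$, each with a nonempty domain $J_\pi$. A \emph{solution} is a point that extends none of them. For $m=0$, the condition below is that of~\cite{ww}.

\begin{thm}
Let $m\ge0$ be an integer and let $B>0$. Suppose that $B+\sum_{\pi:\,j\in J_\pi}B^{1-|J_\pi|}\le N-m$ for every $j$. Then there is a nonempty set of solutions in which every variable of every member can be changed to at least $m$ other values without leaving the set.
\end{thm}
\begin{proof}
Let $V(U)$ consist of the functions on $\Z_N^U$ that belong to $\C$ on every line and vanish on all extensions of each $\pi$ with $J_\pi\subseteq U$. Let $W(U)$ be its dimension. We obtain $V(U)$ from $\C\otimes V(U-j)$ by requiring the slice along $\pi$ to vanish whenever $j\in J_\pi\subseteq U$. This slice lies in $V(U\setminus J_\pi)$. So, by induction on $|U|$,
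\[
W(U)\ge(N-m)W(U-j)-\sum_{\pi:\,j\in J_\pi\subseteq U}W(U\setminus J_\pi)\ge B\,W(U-j).
\]
Thus $V(J)\ne0$, and its support is the required set.
\end{proof}

\section{Proof of Lemma~\ref{lem:slots}}\label{app:slots}

For each paper $p$, place intervals of lengths $F_{rp}$ consecutively along $[0,\ell]$, starting with those of length $1$. The slots of $p$ are the intervals $[i-1,i]$ for $1\le i\le\ell$. A reviewer whose interval is cut into pieces of lengths $u,v>0$ by a slot boundary has $u+v\le q(F)$. Move this reviewer's whole mass to the left slot with probability $u/(u+v)$, and to the right slot otherwise.

Each slot meets at most two cut intervals. Let $a$ and $a'$ be their total mass in the slot before and after the moves. Then $a,a'\le2q(F)<1$ and $\E a'=a$. Multiply the other entries of the slot by $(1-a')/(1-a)$, which is positive, is at most $1/\kappa$, and has mean one.

The result is a random slot matrix $x$. For each $(r,p)$, at most one slot $j$ of $p$ has $x_{rj}>0$, and this entry is at most $F_{rp}/\kappa$. The expected total mass of $r$ in the slots of $p$ is $F_{rp}$. In particular, the loads of $x$ are at most $k/\kappa$.

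Given $x$, draw the map $\sigma$ supplied by the hypothesis, and assign $\sigma_j$ to the paper of slot $j$. Since $x_{\sigma_jj}>0$ almost surely, each paper receives $\ell$ distinct reviewers, and each pair can arise through only one slot. If the left side of \eqref{eq:leak} is positive, the pairs in $A\cup\{(r,p)\}$ therefore have distinct slots. Let $j$ be the slot of $(r,p)$. The event $\{A\subseteq M\}$ is then determined by $\sigma_{-j}$, so
\[
\PP[(r,p)\in M\mid A\subseteq M,\ x]\le x_{rj}/\eps'\le F_{rp}/(\kappa\eps').
\]
Averaging \eqref{eq:leak} over $x$ proves the first claim. If each $\sigma$ has marginals $x$, then the mixture has marginals $F$. \qed

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

For $A\subseteq X$, let $V[A]$ be the space of members of $V$ that vanish outside $A$. For $t\in[0,1]$, put $f_V^t(A)=\dim V[A]-t|A|$. If $V\subseteq V'$, then $V[A]\cap V'[A']=V[A\cap A']$ and $V[A]+V'[A']\subseteq V'[A\cup A']$. Hence
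\[
f_V^t(A)+f_{V'}^t(A')\le f_V^t(A\cap A')+f_{V'}^t(A\cup A').
\]
So if $A$ maximizes $f_V^t$ and $A'$ maximizes $f_{V'}^t$, then $A\cup A'$ also maximizes $f_{V'}^t$. Taking $V=V'$ shows that there is a unique largest maximizer $A_t(V)$. The general case then shows $A_t(V)\subseteq A_t(V')$. Define
\[
\nu_V=\int_0^1\mathbf 1_{A_t(V)}\,dt .
\]
The integrand is piecewise constant, because we are maximizing over finitely many affine functions of $t$. Property (iii) follows from the inclusion above, and (iv) from uniqueness.

For $t>0$, the set $A_t(V)$ is the support of $V[A_t(V)]$, since otherwise deleting a point would increase $f_V^t$. This proves (i).

Finally, $\Phi(t)=\max_Af_V^t(A)$ is continuous and piecewise linear, with slope $-|A_t(V)|$ away from its breakpoints. We have $\Phi(0)=\dim V$, and $\Phi(1)=0$ because $\dim V[A]\le|A|$. Therefore $\int_0^1|A_t(V)|\,dt=\dim V$, which is (ii). \qed

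\end{document}
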